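# THE SHARP ACCURACY OF GAUSSIAN TRANSITIONS IN POSTERIOR TRANSPORT MATCHING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A numerical map samples a posterior only if it receives the right input law. Posterior Transport Matching (PTM) approximates this law by choosing a center and adding Gaussian noise of variance $t$. We determine how accurate the best center can be. Exactness is exceptional: for a bounded prior, the denoiser reproduces at most one posterior of a linear observation model. For a non-Gaussian smoothed prior, such as a finite Gaussian mixture, the least total variation error is $\exp(-(2d^2+o(1))/t)$, where $d$ is the distance from real space to the complex zeros of the prior density. The exponent does not depend on the observation. It is shared by the prior denoiser, the posterior mean, and explicit solvers with a fixed number of score evaluations. Under one further assumption each, it is also shared by PTM's moment map and by exact flow maps with an incorrect likelihood weight. For mean and flow maps, the least output KL is $\exp(-(4d^2+o(1))/t)$.

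## 1 INTRODUCTION

Many diffusion solvers for inverse problems alternate between a clean estimate and fresh Gaussian noise. PTM (Anonymous, 2026) gives this alternation a distributional meaning. Each map has a *compatible* input law, which it sends to the posterior, and the stochastic step should produce that law. Its motivating example is Gaussian: the posterior mean contracts the distribution, and a wider input undoes the contraction.

PTM's theory realizes compatible laws by a controlled diffusion. Its algorithm only moves the center of a Gaussian with covariance $tI$, and its output KL bound charges a term of order $nt^2L_*^2$ for this restriction, where $L_*$ bounds the curvature of the matching potential. This leaves a question open: how much error remains when the center is chosen as well as possible?

The answer depends on the prior at complex arguments. Adding Gaussian noise produces an entire density, whereas the compatible density inherits singularities from the poles of the score. No center can reproduce those singularities, and their distance from real space determines the cost of omitting them. Our contributions are:

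- **Rigidity.** For bounded priors, the denoiser can be matched exactly to at most one posterior. For smoothed non-Gaussian priors, it can be matched to none.
- **A sharp lower bound.** Every center rule has total variation error at least $\exp(-(2d^2+o(1))/t)$. Raising the order of an explicit solver does not improve this exponent.
- **A matching construction.** A positive deconvolution gives center laws that attain the exponent. In comparison, PTM's analytic center has error of order at least $t$ with mean and moment maps.

The closest distributional results keep the input fixed, change the denoiser, and obtain polynomial rates in $t$ (Liang, 2025a;b). Complex zeros are known to govern the analyticity of denoisers and of the MMSE (Gao & Jiao, 2026; Zhang, 2026). Here they determine an optimal sampling error. Appendix F discusses these connections.

## 2 BACKGROUND AND MOTIVATION: GAUSSIAN TRANSITIONS

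Let $Z\sim p_0$ on $\mathbb R^n$, and observe $y=HZ+\eta$ with independent $\eta\sim\mathcal N(0,R)$, $R\succ0$. The posterior is

$$\pi^y\propto p_0e^{-E},\qquad E(z)=\tfrac12\|Hz-y\|^2_{R^{-1}}. \tag{1}$$

Write $g_t$ for the density of $\mathcal N(0,tI)$, and set $\mathcal H_t\nu=g_t*\nu$ and $p_t=\mathcal H_tp_0$. The exact prior denoiser is $\mathsf D_t(x)=x+t\nabla\log p_t(x)$. For a map $\Psi_t$, define the *rematching gap*

$$\varepsilon_t(\Psi)=\inf_\nu\ \mathrm{TV}\big((\Psi_t)_\#\mathcal H_t\nu,\ \pi^y\big), \tag{2}$$

where $\nu$ ranges over all probability laws on $\mathbb R^n$.

**The gap bounds every center rule.** Any procedure that ends by adding independent $\mathcal N(0,tI)$ noise and applying $\Psi_t$ has error at least $\varepsilon_t(\Psi)$. This includes PTM's Algorithm 1, with $\Psi_t=\mathsf D_t$ at its last variance, for every schedule and optimization budget. It also includes Gaussian transitions with any state-dependent covariance $\succeq tI$.

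**Deterministic centers lose nothing.** If the incoming endpoint law has a density, every $\nu$ is its image under the gradient of a convex function $\varphi$ (McCann, 1995). The point $\nabla\varphi(z)$ minimizes $U(u)+|u-z|^2/(2t)$ for $U(u)=(\varphi^*(u)-|u|^2/2)/t$. Thus Equation (2) is also the best error of PTM's analytic objective when its potential may be chosen freely.

**Gaussian priors hide the gap.** For a Gaussian prior, the denoiser is affine and its compatible law is Gaussian. The gap vanishes when that law has covariance $\succeq tI$, which holds for small $t$. In general, an orientation-preserving diffeomorphism requires the input density

$$q_t=(\pi^y\circ\Psi_t)\det\nabla\Psi_t. \tag{3}$$

Every available input $f=\mathcal H_t\nu$ is entire, and its kernel gives

$$|f(x+ib)|\le e^{|b|^2/(2t)}f(x)\le(2\pi t)^{-n/2}e^{|b|^2/(2t)}. \tag{4}$$

## 3 METHOD

We compare Equations (3) and (4) in $\mathbb C^n$. Call a prior *regular* if $p_0=\mathcal H_v\mu$ for some $v>0$ and some law $\mu$ with $\int e^{a|x|^2}\mathrm d\mu<\infty$ for some $a>0$. This covers smoothed bounded data and all finite mixtures of nondegenerate Gaussians. Define

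$$d=\inf\{|\operatorname{Im}\zeta|:\ \zeta\in\mathbb C^n,\ p_0(\zeta)=0\}. \tag{5}$$

A regular prior has $d<\infty$ unless it is Gaussian (Appendix A.1).

### 3.1 Transport Maps from Exact Scores

Fix a likelihood weight $\gamma\ge0$. Put $\varrho\propto p_0e^{-\gamma E}$, $\varrho_\tau=\mathcal H_\tau\varrho$, and $s_\tau=\nabla\log\varrho_\tau$. We consider three families.

**Explicit maps.** Fix real coefficients $a_{ji}$ and $c_i\in[0,1]$, and set

$$x_0=x,\qquad x_j=x+t\sum_{i<j}a_{ji}s_{c_it}(x_i),\qquad\Psi_t(x)=x_J,\qquad\alpha:=\sum_{i<J}a_{Ji}\ne0. \tag{6}$$

The *mean map* $m_t(x)=x+ts_t(x)$ is a one-stage case. It is the prior denoiser at $\gamma=0$ and the posterior mean at $\gamma=1$. The family also contains half-denoising, DDIM, and explicit Runge–Kutta solvers on a fixed grid scaled by $t$.

**The moment map.** With $\gamma=0$ and $\widehat C=t\nabla\mathsf D_t(x)$, PTM's Equation (7) with an exact solve is

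$$\Psi_t(x)=\mathsf D_t(x)+\widehat CH^\top(R+H\widehat CH^\top)^{-1}(y-H\mathsf D_t(x)). \tag{7}$$

PTM's acceptance test leaves this point unchanged (Appendix A.2). For this map we assume that $\nabla^2\log p_0$ is bounded on $\mathbb R^n$, as it is when $\mu$ has compact support.

**Mismatched flow maps.** Let $F_t(x)=X_0$, where $\dot X_\tau=-\frac12s_\tau(X_\tau)$ and $X_t=x$. At $\gamma=1$, the choice $\nu=\pi^y$ gives zero gap. We call $F_t$ *mismatched* if $\gamma\ne1$. For these maps we assume that $H$ is injective.

### 3.2 Exact Posterior Preservation

The first result holds at every noise level.

**Theorem 1 (Rigidity of Gaussian transitions).** *Fix $t>0$.*

*(a) Let $p_0$ be any probability law not carried by an affine hyperplane, and let $\mathcal Y$ be the set of observations for which $\varepsilon_t(\mathsf D)=0$. If $p_0$ has bounded support, all observations in $\mathcal Y$ have the same posterior. If $p_0$ is non-Gaussian and $H$ is injective, then $\mathcal Y$ lies in an affine hyperplane.*

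*(b) If $p_0$ is regular and non-Gaussian, then $\varepsilon_t(m)>0$ for every $H$, $y$, and $\gamma$.*

Part (a) needs no density or moment assumption. It uses the ratio of two compatible densities, which is the exponential of a linear functional of the denoiser. A pole of that functional would give a ratio of entire functions an essential singularity. Appendix B proves both parts.

### 3.3 Optimal Accuracy

**Theorem 2 (Sharp rematching exponent).** *Let $p_0$ be regular and non-Gaussian. Let $\Psi$ be an explicit map, the moment map, or a mismatched flow map, under the assumptions of Section 3.1. Then, for every observation,*

$$\lim_{t\downarrow0}\ t\log\varepsilon_t(\Psi)=-2d^2. \tag{8}$$

*For mean maps and mismatched flow maps,*

$$\lim_{t\downarrow0}\ t\log\inf_\nu\mathrm{KL}\big((\Psi_t)_\#\mathcal H_t\nu\,\|\,\pi^y\big)=-4d^2. \tag{9}$$

Informally, a singularity at distance $d$ contributes $e^{-d|\omega|}$ at frequency $\omega$, while Gaussian noise permits at most $e^{-t|\omega|^2/2}$. The two meet at $|\omega|=2d/t$, where both equal $e^{-2d^2/t}$.

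A proof must show that the volume factor in Equation (3) does not cancel the singularity. It must also construct a nonnegative center law that retains frequencies almost up to $2d/t$. Appendices C and D establish these two facts.

For comparison, an elementary calculation gives the error of the implemented center.

**Proposition 1 (The analytic center).** *Under the assumptions of Theorem 2, let $\Psi$ be a mean map or the moment map. Draw $z\sim\pi^y$, and let $u$ minimize $E(u)+|u-z|^2/(2t)$. For independent $\xi\sim\mathcal N(0,I)$, the law of $\Psi_t(u+\sqrt t\xi)$ is at total variation distance at least $ct$ from $\pi^y$, for some $c>0$ and all small $t$.*

When $d>0$, the choice of potential therefore costs a power of $t$, while the fixed covariance forces only an exponentially small error.

## 4 EXAMPLES

### 4.1 Smoothed Data

**Proposition 2 (Zeros of a smoothed data set).** *If $p_0=\mathcal H_v\mu$ and the support of $\mu$ has diameter $\Delta\in(0,\infty)$, then $d\ge\pi v/\Delta$. Equality holds if the support is affinely independent.*

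For a generic data set with between two and $n+1$ points, the gap is therefore

$$\varepsilon_t=\exp\Big(-\frac{2\pi^2v^2/\Delta^2+o(1)}{t}\Big).$$

Only the smoothing variance and the farthest pair of points enter the exponent.

### 4.2 Gaussian Mixtures

**PTM's controlled problem.** Its two-component prior has means $(-1.3,1.3)$, standard deviations $(.35,.45)$, and weights $(.4,.6)$. The coordinates are independent and only the first is observed, so the flow-map gap equals its one-dimensional value. The zeros solve

$$\frac{(\zeta+1.3)^2}{2(.35)^2}-\frac{(\zeta-1.3)^2}{2(.45)^2}+\log\frac76=(2j+1)\pi i,\qquad j\in\mathbb Z.$$

This gives $d\approx.19$. The tested weights $\gamma=.25,.5,.75$ all have exponent $2d^2\approx.073$, while the gap vanishes at $\gamma=1$.

**Crossing covariances.** The equal mixture of $\mathcal N(0,\mathrm{diag}(1,2))$ and $\mathcal N(0,\mathrm{diag}(2,1))$ vanishes where $(\zeta_1-\zeta_2)(\zeta_1+\zeta_2)=4\pi i$. Taking the second factor real and large shows that $d=0$. For this prior, no explicit map achieves error $O(e^{-c/t})$ for any $c>0$.

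## 5 CONCLUSION

For regular priors, Gaussian transitions can match a denoiser exactly only in the Gaussian case. Otherwise their best accuracy has an exponent determined by the prior alone. The results concern exact scores and linear observations, and the $o(1)$ terms depend on the dimension, prior, observation, and map. The optimal construction uses the compatible density. Computing such centers efficiently from a learned denoiser remains open.

## AI USE STATEMENT

An AI system developed and wrote this paper. The proofs have not been independently reviewed, and no numerical experiments were run.

## A HOLOMORPHIC EXTENSIONS

For complex vectors, $z\cdot w=\sum_jz_jw_j$ is bilinear and $|z|$ is the Hermitian norm. The vectors $\xi,\xi'$ are independent real standard Gaussians. Positive constants $c,C$ may change between lines and never depend on $t$. We write $K=H^\top R^{-1}H$.

We use the Borel–Carathéodory inequality in the following form. If $\ell$ is holomorphic on the complex ball $B(z,r')$ and $\operatorname{Re}(\ell-\ell(z))\le A$ there, then $|\ell-\ell(z)|\le2rA/(r'-r)$ on $B(z,r)$ for $r<r'$. With Cauchy's estimates, it gives *Hadamard's criterion*: a zero-free entire function bounded by $Ce^{C|z|^2}$ is the exponential of a polynomial of degree at most two.

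### A.1 Regular priors

**Lemma A.1.** *For a regular prior, there is $v'>0$ such that, uniformly for $\tau$ in bounded subsets of $[0,\infty)$ and for real $x,b$,*

$$\begin{gathered}e^{-C(1+|x|^2)}\le\varrho_\tau(x)\le Ce^{-c|x|^2},\qquad|\varrho_\tau(x+ib)|\le e^{|b|^2/(2v')}\varrho_\tau(x),\\ \nabla s_\tau(x)\succeq-(v'+\tau)^{-1}I,\qquad|s_\tau(x)|\le C(1+|x|).\end{gathered} \tag{A.1}$$

*If $p_0$ is non-Gaussian, every $\varrho_\tau$ has a complex zero.*

*Proof.* Each function $g_v(z-a)e^{-\gamma E(z)}$ is a multiple of a Gaussian density with covariance $(v^{-1}I+\gamma K)^{-1}$. Hence $\varrho=\mathcal H_{v'}\mu'$ for some law $\mu'$, where $v'$ is the least eigenvalue of this covariance.

Restricting $\mu'$ to a ball gives the lower bound. For the upper bound, use

$$\varrho_\tau(x)\le Cp_\tau(x)\le C\mu\{|a|\ge|x|/2\}+Ce^{-|x|^2/(8(v+\tau))}.$$

Equation (4) gives the complex bound.

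The function $\log\varrho_\tau+|x|^2/(2(v'+\tau))$ is a log-Laplace transform and is therefore convex. This gives the bound on $\nabla s_\tau$. A convex function bounded in absolute value by $C(1+|x|^2)$ has gradient $O(1+|x|)$, which gives the bound on $s_\tau$.

If $\varrho_\tau$ has no zero, it is Gaussian by Hadamard's criterion. Dividing characteristic functions shows that $\varrho$ is Gaussian, and hence so is $p_0$. □

The lemma applies to $\pi^y$ by taking $\gamma=1$. The ratio $G=\pi^y/\varrho\propto e^{-(1-\gamma)E}$ is entire and zero-free. The densities $p_0$, $\varrho$, and $\pi^y$ have a common zero set, which we denote by $\mathcal Z$.

### A.2 The maps at complex arguments

Let $\Omega_t\subset\mathbb C^n$ be the open set on which the formula for $\Psi_t$ encounters no zero denominator. For flows, require a solution on $[0,t]$ along which $\varrho_\tau(X_\tau)\ne0$. Both $\Psi_t$ and the function $q_t$ in Equation (3) are holomorphic on $\Omega_t$.

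For flows, the heat equation and Liouville's formula show that $\varrho_\tau(X_\tau)\det\nabla X_\tau$ is constant in $\tau$. Therefore

$$q_t=\varrho_t\,(G\circ F_t)\quad\text{on }\Omega_t. \tag{A.2}$$

**Lemma A.2.** *For each map there are $c_0,C_0>0$ with the following property. Suppose that $\varrho_\tau\ne0$ and $|s_\tau|\le S$ on $B(z_0,r)$ for $0\le\tau\le t$, where $r\le1$, $S\ge1+|z_0|$, and $tS\le c_0r$. Then $B(z_0,r/2)\subset\Omega_t$. For inputs in this ball, all intermediate points remain in $B(z_0,3r/4)$, and*

$$|\Psi_t(z)-z|\le C_0tS,\qquad\|\nabla\Psi_t(z)-I\|\le C_0tS/r.$$

*For the moment map, also $|\Psi_t(z)-\mathsf D_t(z)|\le C_0t(1+|z_0|)$.*

*Proof.* Start in $B(z_0,2r/3)$. Induction over the stages, or integration of the ODE, bounds every displacement by $CtS$. This is less than $r/12$ when $c_0$ is small.

For the moment map, Cauchy's estimate gives $\|t\nabla s_t\|\le CtS/r\le1$. Hence $\|\widehat C\|\le2t\le2c_0$, and the inverse in Equation (7) exists and is bounded. This proves the last assertion and the displacement bound for that map. In all cases, Cauchy's estimate applied to $\Psi_t-\mathrm{id}$ gives the derivative bound. □

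Since $\varrho_\tau\to\varrho$ locally uniformly, every compact subset of $\mathbb C^n\setminus\mathcal Z$ lies in $\Omega_t$ for small $t$. On such a set, $\nabla\Psi_t\to I$ and $q_t\to\pi^y$ uniformly.

For small $t$ we also have

$$|\Psi_t(x)-x|\le Ct(1+|x|)\qquad(x\in\mathbb R^n). \tag{A.3}$$

For explicit maps and flows, this follows from Equation (A.1). For the moment map, use the fact that a density whose negative log-Hessian is at least $\lambda I\succ0$ has covariance at most $\lambda^{-1}I$ (Brascamp & Lieb, 1976). Since $\widehat C=\operatorname{Cov}(Z\mid Z+\sqrt t\xi=x)$, the Hessian assumption gives $0\prec\widehat C\preceq2tI$.

Finally, Equation (7) multiplies the whitened residual $R^{-1/2}(y-H\mathsf D_t(x))$ by $(I+R^{-1/2}H\widehat CH^\top R^{-1/2})^{-1}$. This strictly decreases $E$ unless $\nabla E(\mathsf D_t(x))=0$, in which case all of PTM's candidates coincide. Its acceptance test therefore returns Equation (7).

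### A.3 A zero with one-dimensional leading behavior

The infimum in Equation (5) need not be attained, and the zero set may be singular. A small penalty resolves both difficulties.

**Lemma A.3.** *Let $f$ be entire, with at least one zero and no real zero. Fix $x_0\in\mathbb R^n$ and $0<\eta\le1/2$. Let $\zeta=x_*+ihe$, with $h>0$ and $e$ a real unit vector, minimize*

$$\Phi(x+ib)=|b|+\eta\sqrt{1+|x-x_0|^2}$$

*over the zeros of $f$. Put*

$$\beta=\frac{\eta(x_*-x_0)}{\sqrt{1+|x_*-x_0|^2}},\qquad N=e+i\beta.$$

*Then, for some integer $k\ge1$ and some complex $c_*\ne0$,*

$$f(\zeta+z)=c_*(N\cdot z)^k+O(|z|^{k+1}). \tag{A.4}$$

*As $\eta\to0$, the height $h$ tends to the distance from $\mathbb R^n$ to the zero set.*

*Proof.* A minimizer exists because $\Phi$ is coercive. Comparison with any fixed zero proves the last assertion.

The differential of $\Phi$ at $\zeta$ is $z\mapsto\operatorname{Im}(N\cdot z)$. By minimality, $f(\zeta+\lambda z)$ has no zero on a given compact subset of $\{\operatorname{Im}(N\cdot z)<0\}$ once $\lambda>0$ is small. Let $P$ be the first nonzero homogeneous term of $f(\zeta+\cdot)$, and let $k$ be its degree. Hurwitz's theorem shows that $P$ has no zero in this half-space.

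By homogeneity, $P$ has no zero on $\{N\cdot z=1\}$. A zero-free polynomial on a complex affine space is constant, so $P=c_*(N\cdot z)^k$. □

We set $\kappa=N\cdot N$ and $\hat e=e/(N\cdot e)$. Then $\operatorname{Re}\kappa\ge3/4$, $|N|\le\sqrt2$, $|\hat e|\le1$, and $N\cdot\hat e=1$. The complex line $\zeta+\mathbb C\hat e$ contains the real line $x_*+\mathbb Re$.

## B THEOREM 1: PROOF

**A zero gap is attained.** The Jacobian of a mean map is a conditional covariance divided by $t$. It is positive definite, so the map is a diffeomorphism onto its image and preserves total variation.

Suppose that $\nu_j$ drives the error in Equation (2) to zero. Then $\mathcal H_t\nu_j$ is Cauchy in total variation and hence tight. The sequence $\nu_j$ is then tight as well. Any weak subsequential limit $\nu$ satisfies $(m_t)_\#\mathcal H_t\nu=\pi^y$.

**Part (a).** Take $y,y'\in\mathcal Y$, with exact inputs $f=\mathcal H_t\nu$ and $\tilde f=\mathcal H_t\tilde\nu$. Put $\theta=H^\top R^{-1}(y-y')$. Since $\mathrm d\pi^y/\mathrm d\pi^{y'}=ce^{\theta\cdot z}$, injectivity and continuity give

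$$f(x)=c\,e^{\theta\cdot\mathsf D_t(x)}\tilde f(x)\qquad(x\in\mathbb R^n).$$

Fix a real $x$, and let $\phi(w)=p_t(x+w\theta)$. By Tweedie's formula and the identity above, $\exp(t\phi'/\phi)$ agrees on the real axis with a meromorphic function on $\mathbb C$. The agreement extends off a discrete set.

A zero of $\phi$ would make $\exp(t\phi'/\phi)$ essentially singular, so $\phi$ has none. Equation (4) and Hadamard's criterion give

$$\partial_\theta^3\log p_t\equiv0. \tag{B.1}$$

Thus $w\mapsto\theta\cdot\mathsf D_t(x+w\theta)$ is affine on $\mathbb R$, with positive slope if $\theta\ne0$. A bounded prior has a bounded denoiser. In that case $\theta=0$, and $\pi^y=\pi^{y'}$.

Now suppose that $H$ is injective and $\mathcal Y$ lies in no affine hyperplane. Then Equation (B.1) holds for a basis of vectors $\theta$, so $\log p_t$ is a polynomial. Every Gaussian convolution satisfies $|\log p_t(x)|\le C(1+|x|^2)$, so its degree is at most two. Hence $p_t$ and $p_0$ are Gaussian.

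**Part (b).** Suppose that the gap is zero. Then an entire function $f$, positive on $\mathbb R^n$, satisfies $f=(\pi^y\circ m_t)\det\nabla m_t$ there. The identity extends to the connected set $\{\varrho_t\ne0\}$.

By Lemma A.1, $|\pi^y(x+ib)|\le Ce^{-c_1|x|^2+C_1|b|^2}$. Apply Lemma A.3 to $\varrho_t$, with $C_1\eta^2<c_1$. As $\lambda\downarrow0$,

$$m_t(\zeta+\lambda\hat e)=\frac{tk}{\lambda}(e+i\beta)+O(1).$$

The factor $\pi^y\circ m_t$ is therefore $O(e^{-c/\lambda^2})$, while the determinant grows at most polynomially in $1/\lambda$. The restriction of $f$ to $\zeta+\mathbb C\hat e$ vanishes to infinite order at $\zeta$ and is identically zero. This contradicts $f(x_*)>0$. □

## C THEOREM 2: LOWER BOUND

Fix $\bar d>d$. Apply Lemma A.3 to $\varrho$, choosing $\eta$ so that $h<\bar d$. For flow maps, take $x_0$ to be the minimizer of $E$. Otherwise take $x_0=0$.

### C.1 The singularity does not cancel

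**Lemma C.1.** *There are $\delta_0,a,c>0$ and an integer $j\ge0$ such that, for each fixed $\delta\in(0,\delta_0]$ and all small $t$,*

$$\Big|\oint_{|w|=\delta}w^jq_t(\zeta+w\hat e)\,\mathrm dw\Big|\ge ct^a. \tag{C.1}$$

*Proof.* We shrink the contour to scale $\sqrt t$ and compute the limit there.

**Rescaled densities.** Define the heat polynomials

$$P_k(u,\tau)=\sum_{0\le l\le k/2}\frac{k!}{l!\,(k-2l)!}\Big(\frac\tau2\Big)^lu^{k-2l}.$$

They satisfy $\partial_\tau P_k=\frac12\partial_u^2P_k$ and $\partial_uP_{k+1}=(k+1)P_k$.

Because $\varrho$ is bounded on every tube around $\mathbb R^n$, the remainder in Equation (A.4) is at most $C|z|^{k+1}$ throughout $|\operatorname{Im}z|\le1$. Substitution into $\varrho_\tau(z)=\mathbb E\varrho(z+\sqrt\tau\xi)$ gives

$$\lambda^{-k}\varrho_{\lambda^2\tau}(\zeta+\lambda z)\longrightarrow c_*P_k(N\cdot z,\kappa\tau)\qquad(\lambda\downarrow0). \tag{C.2}$$

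The convergence is uniform for bounded $z$ and bounded $\tau\ge0$. By Cauchy's estimates, it also holds for derivatives in $z$.

**Shrinking the contour.** On $W=\{|z|\le2,\ |N\cdot z|\ge1/2\}$, the limit in Equation (C.2) is bounded away from zero for $\tau\le\tau_0$, if $\tau_0$ is small. The set $W$ contains $B(w\hat e,1/4)$ whenever $|w|=1$. Consequently, for $0<|w|\le\delta_0$ and $\tau\le\tau_0|w|^2$,

$$\varrho_\tau\ne0\quad\text{and}\quad|s_\tau|\le C/|w|\qquad\text{on }B(\zeta+w\hat e,|w|/4).$$

For any sufficiently large fixed $M$, Lemma A.2 applies to these balls whenever $M\sqrt t\le|w|\le\delta_0$. The integrand in Equation (C.1) is holomorphic on this annulus, so we may move the contour to $|w|=M\sqrt t$.

**The limiting map.** Put

$$\sigma_\tau(u)=\kappa\,\frac{\partial_uP_k(u,\kappa\tau)}{P_k(u,\kappa\tau)}=\frac{k\kappa}u+O(u^{-2}).$$

Equation (C.2) gives $\sqrt t\,s_{t\tau}(\zeta+\sqrt tz)\to\kappa^{-1}\sigma_\tau(N\cdot z)N$, uniformly for $z\in MW$ and $\tau\in[0,1]$. Lemma A.2 keeps all intermediate points in this region. Induction over the stages, or Grönwall's inequality for flows, now yields

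$$\frac{\Psi_t(\zeta+\sqrt tz)-\zeta}{\sqrt t}\longrightarrow z+\frac{\phi(N\cdot z)-N\cdot z}{\kappa}\,N, \tag{C.3}$$

uniformly on a neighborhood of $\{w\hat e:|w|=M\}$. Here $\phi$ is the same scheme in one variable, run at $t=1$ with scores $\sigma_\tau$. The moment map has the same limit as $\mathsf D_t$, since their difference is $O(t)$.

The function $\phi$ does not depend on $M$ and is holomorphic for large $|w|$. Enlarge $M$ so that this includes $|w|>M/2$. We have

$$\phi(w)=w+\frac{\alpha k\kappa}w+O(w^{-2}),$$

with $\alpha=1$ for the moment map and $\alpha=1/2$ for flows. In particular, $\phi$ is not a polynomial. A rational function with a polynomial power has no finite pole. Hence **$\phi$ cannot be rational while $\phi^{k+1}$ is a polynomial.**

**Explicit and moment maps.** The limit in Equation (C.3) has Jacobian determinant $\phi'(N\cdot z)$, and its product with $N$ is $\phi(N\cdot z)$. Therefore, on $|w|=M$,

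$$t^{-k/2}q_t(\zeta+\sqrt t\,w\hat e)\longrightarrow Q(w)=c_*G(\zeta)\,\phi(w)^k\phi'(w).$$

Here $\phi$ is rational, so $\phi^{k+1}$ is not a polynomial. Neither is $Q$.

**Flow maps.** Subtracting the entire function $\varrho_tG$ from $q_t$ leaves the contour integral unchanged. Equations (A.2), (C.2), and (C.3) give

$$t^{-(k+1)/2}(q_t-\varrho_tG)(\zeta+\sqrt t\,w\hat e)\longrightarrow Q(w)=\frac{c_*\nabla G(\zeta)\cdot N}{\kappa}P_k(w,\kappa)\big(\phi(w)-w\big).$$

The coefficient is nonzero. Indeed, $\nabla G=-(1-\gamma)G\nabla E$, and $K\succ0$ gives

$$\operatorname{Im}(\nabla E(\zeta)\cdot N)=\beta^\top K(x_*-x_0)+h\,e^\top Ke>0.$$

Along $\dot u=-\frac12\sigma_\tau(u)$, the heat-polynomial identities show that $P_{k+1}(u,\kappa\tau)$ is constant. Thus $\phi(w)^{k+1}=P_{k+1}(w,\kappa)$ is a polynomial, so $\phi$ is not rational. Again $Q$ is not a polynomial.

**A nonzero moment.** In both cases, $Q$ is holomorphic on $|w|\ge M$, grows polynomially, and is not a polynomial. Its Laurent series has a nonzero coefficient of negative degree. Hence $\oint_{|w|=M}w^jQ\,\mathrm dw\ne0$ for some $j\ge0$. Undoing the scaling proves Equation (C.1). □

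### C.2 Propagation of a small real error

Suppose that $\varepsilon_t(\Psi)<e^{-2\bar d^2/t}$ along a sequence $t\downarrow0$. Choose $\nu_t$ with error below this value, and set $r_t=\mathcal H_t\nu_t-q_t$. All limits below are along this sequence.

**From total variation to pointwise error.** Fix a real ball $B$. By Equation (A.3), all preimages of $\Psi_t(B)$ lie in a fixed larger ball. For small $t$, we have $\|\nabla\Psi_t-I\|\le1/2$ on that ball, so $\Psi_t$ is injective there. Change of variables gives

$$\|r_t\|_{L^1(B)}\le2e^{-2\bar d^2/t}.$$

Also, $\|r_t\|_{C^l(B)}\le C_lt^{-(n+l)/2}$ for every $l$. This follows by differentiating the Gaussian kernel and applying Cauchy's estimates to $q_t$.

Convolve at scale $\lambda$ with a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,l-1$ vanish. On any smaller concentric ball, for small $\lambda$,

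$$|r_t|\le C_l\big(\lambda^{-n}\|r_t\|_{L^1(B)}+\lambda^l\|r_t\|_{C^l(B)}\big).$$

Take $\lambda=e^{-\epsilon/t}$ and $l>2\bar d^2/\epsilon$. Since $\epsilon>0$ and $B$ are arbitrary,

$$t\log|r_t|\le-2\bar d^2+o(1)\quad\text{locally uniformly on }\mathbb R^n. \tag{C.4}$$

**From the real line to the contour.** For $\omega=a+ib\in\mathbb C$, define

$$u_t(\omega)=t\log|r_t(x_*+\omega e)|-2\bar d\,(b-\bar d).$$

The set $\mathcal Z_e=\{\omega:x_*+\omega e\in\mathcal Z\}$ is discrete and misses the real axis. Near any compact set avoiding it, $u_t$ is subharmonic for small $t$. On that compact set, Equation (4) and the boundedness of $q_t$ give

$$u_t\le\tfrac12b^2-2\bar d\,(b-\bar d)+o(1)=\tfrac12(b-2\bar d)^2+o(1). \tag{C.5}$$

Take the rectangle $|a|\le A$, $0\le b\le2\bar d$, and let $\Delta_A$ be its diameter. Remove open discs of radius $\epsilon$ about the finitely many points $\omega_l\in\mathcal Z_e$ in it.

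Equations (C.4) and (C.5) give $u_t\le o(1)$ on the horizontal edges. They give $u_t\le2\bar d^2+o(1)$ on the remaining boundary. The harmonic function

$$\Theta(\omega)=\frac{a^2+4\bar d^2-b^2}{A^2}+\sum_l\frac{\log(\Delta_A/|\omega-\omega_l|)}{\log(\Delta_A/\epsilon)}$$

is nonnegative on the region and at least one on that remaining boundary. The maximum principle gives $u_t\le2\bar d^2\Theta+o(1)$.

The contour in Lemma C.1 is a circle about $\omega=ih$ of radius at most $\delta$. Fix $\delta<\min(h,\bar d-h,\delta_0)$ so that it avoids $\mathcal Z_e$. On this circle, $\Theta$ can be made arbitrarily small by taking $A$ large and then $\epsilon$ small. Hence

$$\limsup_{t\downarrow0}\ t\log\max_{|w|=\delta}|r_t(\zeta+w\hat e)|\le2\bar d\,(h+\delta-\bar d)<0.$$

Since $\mathcal H_t\nu_t$ is entire, the integral in Equation (C.1) equals $-\oint w^jr_t(\zeta+w\hat e)\,\mathrm dw$. It is therefore exponentially small in $1/t$, contradicting Lemma C.1.

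Thus $\varepsilon_t(\Psi)\ge e^{-2\bar d^2/t}$ for all small $t$. Letting $\bar d\downarrow d$ proves the lower bound in Equation (8). Pinsker's inequality, $\mathrm{KL}\ge2\,\mathrm{TV}^2$, gives the lower bound in Equation (9). □

## D THEOREM 2: UPPER BOUND

We assume $d>0$ until the last paragraph.

### D.1 The compatible density in a zero-free tube

**Lemma D.1.** *Fix $0<r<d$ and $A\ge1$. For small $t$, the set*

$$T(A,r)=\{x+ib:\ |x|<A/\sqrt t,\ |b|<r\}$$

*lies in $\Omega_t$. On it, $q_t=e^{\ell_t}$ for a holomorphic $\ell_t$ that is real at real points, and*

$$|\Psi_t(z)-z|+\|\nabla\Psi_t(z)-I\|\le C\sqrt t,\qquad|\ell_t-\log\pi^y|\le C,\qquad|\nabla\ell_t|\le C/\sqrt t.$$

*Proof.* On the convex zero-free tube $|b|<d$, let $\ell=\log\varrho$ be the branch that is real on $\mathbb R^n$. Equation (A.1) gives $\operatorname{Re}(\ell-\ell(x))\le C(1+|x|)$ on the complex ball $B(x,d)$. Fix $r'\in(r,d)$. Borel–Carathéodory and Cauchy's estimates give

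$$|\nabla\ell(x+ib)|+\|\nabla^2\ell(x+ib)\|\le C(1+|x|)\qquad(|b|\le r').$$

The same bound holds for $\log\pi^y$, which differs from $\ell$ by a quadratic.

For $z\in T(2A,r')$ and $\tau\le t$, set $Y=\ell(z+\sqrt\tau\xi)-\ell(z)$. For small $t$,

$$|Y|\le C|\xi|+|\xi|^2/4,\qquad|Y-\sqrt\tau\,\nabla\ell(z)\cdot\xi|\le C\sqrt t\,(1+|\xi|^3).$$

Since $\sqrt\tau|\nabla\ell(z)|\le C$, it follows that

$$\frac{\varrho_\tau(z)}{\varrho(z)}=\mathbb Ee^Y=\exp\Big(\frac\tau2\nabla\ell(z)\cdot\nabla\ell(z)\Big)+O(\sqrt t).$$

The exponent is bounded, so this ratio is bounded above and away from zero in modulus. Cauchy's estimate gives $|s_\tau|\le C/\sqrt t$ after shrinking the domain by a small fixed distance.

Lemma A.2, on balls of a small fixed radius, now proves the first bound. Define $\ell_t=(\log\pi^y)\circ\Psi_t+\log\det\nabla\Psi_t$, using the principal logarithm for the determinant. The second bound follows because $|\nabla\log\pi^y|\le C/\sqrt t$. One more Cauchy estimate gives the third. The finitely many shrinkings can be chosen to retain $T(A,r)$. □

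### D.2 Positive deconvolution

**Lemma D.2.** *Fix $0<r<r'$ and $B>0$. The following holds for all sufficiently small $t$, depending only on $n,r,r',B$. Let $\ell$ be holomorphic on $\{|\operatorname{Im}z|<r'\}$, real on $\mathbb R^n$, with $|\nabla\ell|\le B/\sqrt t$. Put $q=e^\ell$. Then there is a function $\psi$ on $\mathbb R^n$ such that*

$$0<\psi\le2q,\qquad|g_t*\psi-q|\le e^{-2r^2/t}q.$$

*Proof.* Fix $r_1\in(r,r')$.

**An entire approximation.** Set $\Lambda=2r/t$, and define

$$I(z,\omega)=(2\pi)^{-n}\int_{\mathbb R^n}q(x)\exp\Big(-\frac{(z-x)\cdot(z-x)}{2\sqrt t}+i\omega\cdot(z-x)\Big)\mathrm dx,\qquad f(z)=\int_{|\omega|\le\Lambda}I(z,\omega)\,\mathrm d\omega.$$

The function $f$ is entire and real on $\mathbb R^n$.

Write $z=u+ib$. For $\omega\ne0$, shift the contour to $x-ir_1\omega/|\omega|$. The Gaussian factor justifies the shift. On the shifted contour,

$$|q|\le q(u)e^{B(|x-u|+r_1)/\sqrt t}.$$

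Integrating over $x$ gives

$$|I(u+ib,\omega)|\le q(u)\exp\Big(\frac{C+|b|^2}{\sqrt t}+(|b|-r_1)|\omega|\Big).$$

For real $z$, Fourier inversion gives $\int_{\mathbb R^n}I(z,\omega)\,\mathrm d\omega=q(z)$. The last bound extends this identity to $|b|<r_1$ by holomorphy. Integrate the bound outside and inside $|\omega|\le\Lambda$, absorbing powers of $\Lambda$ into $e^{C/\sqrt t}$. We obtain

$$|f(u+ib)-q(u+ib)|\le q(u)\exp\Big(\frac C{\sqrt t}-\frac{2r(r_1-|b|)}t\Big)\qquad(|b|\le r_1/2) \tag{D.1}$$

and, for every $b$,

$$|f(u+ib)|\le q(u)\exp\Big(\frac{C+|b|^2}{\sqrt t}+\frac r{r_1}\frac{|b|^2}{2t}\Big). \tag{D.2}$$

The second estimate uses $4r_1(|b|-r_1)_+\le|b|^2$.

**Inverting the noise.** Define

$$\psi(u)=\int_{\mathbb R^n}f(u+ib)\,g_t(b)\,\mathrm db.$$

This converges for small $t$ because $r<r_1$, and it is real by symmetry.

The law of $\xi+i\xi'$ is invariant under multiplication by complex numbers of modulus one. The mean value property therefore gives

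$$(g_t*\psi)(x)=\mathbb Ef\big(x+\sqrt t(\xi+i\xi')\big)=f(x).$$

Absolute convergence follows from Equation (D.2) and $q(x+\sqrt t\xi)\le q(x)e^{B|\xi|}$. Equation (D.1) at $b=0$ proves the asserted accuracy, since $r_1>r$.

**Positivity.** By Equation (D.2), the region $|b|>r_1/2$ contributes $O(e^{-c/t})q(u)$ to $\psi(u)$. On the remaining region, Equation (D.1) permits replacing $f$ by $q$ with an error of the same form.

Cauchy's estimate gives $\|\nabla^2\ell\|\le C/\sqrt t$ there, so

$$\frac{q(u+i\sqrt t\xi)}{q(u)}=\exp\big(i\sqrt t\,\nabla\ell(u)\cdot\xi+O(\sqrt t|\xi|^2)\big).$$

This ratio is bounded in modulus by $e^{B|\xi|}$. Dominated convergence gives, uniformly in $u$ and $\ell$,

$$\psi(u)/q(u)=e^{-t|\nabla\ell(u)|^2/2}+o(1).$$

The leading term lies in $[e^{-B^2/2},1]$. Hence $0<\psi\le2q$ for small $t$. □

### D.3 The center law

Fix $0<r<r'<r''<d$, and put $\epsilon=e^{-2r^2/t}$. Let $L=A/\sqrt t$, where the constant $A$ will be taken large.

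**Extension to a full tube.** Choose $V$ so large that $r'e^{r'^2/(2V)}<r''$. In one variable, set

$$\chi=\mathbf 1_{[-L,L]}*g_V,\qquad\sigma(w)=\int_0^w\chi.$$

These functions are entire. For real $a,b$,

$$|\sigma(a)|\le L,\qquad|\sigma'(a+ib)|\le e^{b^2/(2V)},\qquad|\sigma(a)-a|\le Le^{-L^2/(8V)}\quad\text{if }|a|\le L/2.$$

Applied coordinatewise, $\sigma$ maps $\{|\operatorname{Im}z|<r'\}$ into $T(2\sqrt nA,r'')$ for small $t$. By Lemma D.1, $\tilde\ell=\ell_t\circ\sigma$ satisfies the hypotheses of Lemma D.2 with some constant $B$.

If $A^2>32Vr^2$, then $|\tilde\ell-\ell_t|\le\epsilon$ on the real ball $|x|\le L/2$ for small $t$. Let $\psi$ be the function that Lemma D.2 supplies for $\tilde q=e^{\tilde\ell}$.

**Truncation.** Put $\psi_0=\psi\mathbf 1_{|x|\le L/2}$, $f_0=g_t*\psi_0$, and $U=\{|x|\le L/4\}$. For $x\in U$, the omitted part of the convolution is at most

$$2\tilde q(x)\,\mathbb E\big[e^{B|\xi|}\mathbf 1_{|\xi|>A/(4t)}\big]\le\epsilon\,\tilde q(x).$$

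Also, $\psi_0\le C\pi^y$ by Lemma D.1. Therefore

$$f_0=(1+O(\epsilon))\,q_t\ \text{ on }U,\qquad f_0\le C\mathcal H_t\pi^y\le Ce^{-c|x|^2}\ \text{ on }\mathbb R^n. \tag{D.3}$$

Here $c$ comes from Lemma A.1 and does not depend on $A$. Choose $A$ large enough that also

$$\int_{|x|>L/8}(1+|x|^2)e^{-c|x|^2}\,\mathrm dx=O(\epsilon^2). \tag{D.4}$$

**Total variation.** By Lemma D.1, $\Psi_t$ is injective on the convex set $U$, with positive Jacobian determinant. Its image contains $\{|z|\le L/8\}$, because $x\mapsto z-(\Psi_t(x)-x)$ is a contraction of $U$ for such $z$. Hence

$$\int_Uq_t=\pi^y(\Psi_t(U))=1-O(\epsilon^2).$$

Equations (D.3) and (D.4) now give $\int\psi_0=\int f_0=1+O(\epsilon)$.

Let $\nu_t$ have density $\psi_0/\int\psi_0$. Then $f=\mathcal H_t\nu_t$ also satisfies Equation (D.3). Changing variables on $U$ and bounding the remaining masses gives

$$\mathrm{TV}\big((\Psi_t)_\#\mathcal H_t\nu_t,\pi^y\big)=O(e^{-2r^2/t}).$$

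**Relative entropy.** Mean maps and flow maps are diffeomorphisms of $\mathbb R^n$. For mean maps, this follows from $\nabla m_t\succeq\frac{v'}{v'+t}I$. For flows, it follows from the linear growth of the smooth velocity. Equations (A.1)–(A.3) give $q_t(x)\ge e^{-C(1+|x|^2)}$ in both cases.

The output KL equals

$$\int\big(f\log(f/q_t)-f+q_t\big).$$

On $U$, the integrand is at most $(f-q_t)^2/q_t=O(\epsilon^2)q_t$. Off $U$, it is at most $C(1+|x|^2)f+q_t$, whose integral is $O(\epsilon^2)$. The output KL is therefore $O(e^{-4r^2/t})$. Letting $r\uparrow d$ proves both upper bounds.

If $d=0$, use $\varepsilon_t\le1$ for total variation. For KL, take $\nu=\pi^y$. The same global bounds on $q_t$ and $\mathcal H_t\pi^y$ show that the output KL stays bounded. Together with Appendix C, this completes the proof of Theorem 2. □

## E PROOFS OF THE PROPOSITIONS

*Proof of Proposition 1.* The center is $u=z-t(I+tK)^{-1}\nabla E(z)$. Write the output as $z+\sqrt t\xi+tV_t$. Equation (A.3) gives $|V_t|\le C(1+|z|+|\xi|)$, and

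$$V_t\longrightarrow\nabla\log p_0(z)-(\gamma+1)\nabla E(z).$$

For the moment map, this limit holds with $\gamma$ replaced by one.

For $\chi\in C_c^\infty$, Taylor expansion, dominated convergence, and integration by parts give

$$\mathbb E\chi(z+\sqrt t\xi+tV_t)-\int\chi\,\mathrm d\pi^y=t\int\nabla W\cdot\nabla\chi\,\mathrm d\pi^y+o(t),$$

where $W=\tfrac12\log p_0-(\gamma+\tfrac12)E$. This function is nonconstant because $p_0$ is non-Gaussian. Take $\chi$ to be $W$ times a sufficiently wide smooth cutoff. By Equation (A.1), the coefficient of $t$ is then close to $\int|\nabla W|^2\,\mathrm d\pi^y>0$. Since $\chi$ is bounded, the claim follows. □

*Proof of Proposition 2.* Let $\mu_x(\mathrm da)\propto g_v(x-a)\mu(\mathrm da)$. Up to a nonzero factor, $p_0(x+z)$ equals $\int e^{z\cdot a/v}\mu_x(\mathrm da)$. If $z=ib$ and $|b|<\pi v/\Delta$, the phases lie in an arc shorter than $\pi$. The integral cannot vanish, so $d\ge\pi v/\Delta$.

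For affinely independent support, $\mu_x$ realizes every strictly positive weight vector as $x$ varies. Let these weights tend to $1/2$ on each of two points $a_1,a_2$ at distance $\Delta$. Along $z=w(a_1-a_2)/\Delta$, the integrals converge locally uniformly to a nonzero entire function that vanishes at $w=i\pi v/\Delta$. Hurwitz's theorem gives zeros of $p_0$ whose distances from $\mathbb R^n$ tend to $\pi v/\Delta$. □

## F RELATED WORK

**Compatible inputs and distributional denoising.** Compatible laws, center optimization, and the likelihood-weighted flow examples come from PTM (Anonymous, 2026). Its moment map builds on Boys et al. (2024). PTM bounds the output KL of a given center from above, while Theorem 2 determines the exponential rate of the infimum over centers.

Hyvärinen (2024) and Beyler & Bach (2025) study half-denoising as a distributional correction. Liang (2025a) obtains errors of orders $t^2$ and $t^3$ in several dimensions, and Liang (2025b) obtains every fixed order on the line. Those results modify the map for a prescribed noisy input. Our problem fixes the map and varies the input.

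**Gaussian mixture approximation.** Correcting a mixing density while keeping it nonnegative is established practice in Bayesian density estimation. Kruijer et al. (2010) treat Hölder densities, and Scricciolo (2012) uses a sinc kernel for analytic densities. Inverting Gaussian convolution by averaging in imaginary directions is classical (Hirschman & Widder, 1955). Lemma D.2 combines these ideas with a localized cutoff at frequency $2r/t$. This gives pointwise relative error with the constant needed to match the lower bound.

**Complex zeros and Gaussian characterizations.** Gao & Jiao (2026) relate zeros of the noisy density to the analyticity radius of the denoiser. They also use the standard phase argument that appears in Proposition 2. Paul (2026) studies Yang–Lee zeros at the transitions of diffusion models.

Zhang (2026) is the closest work in technique. It uses Hadamard's criterion and the Hermite-polynomial splitting of multiple zeros to characterize Gaussians by analyticity of the scalar MMSE. Equation (C.2) is a several-variable form of that local expansion. Liu (2026) characterizes Gaussians through a regularizer shared across noise levels.

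The propagation step in Appendix C.2 is a form of the classical two-constants argument. The additional step needed for sampling is Lemma C.1, which shows that the singularity survives composition with the posterior and multiplication by the volume factor.
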